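\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\h}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}

\title{Weight Divergence in Federated Learning by a Hybrid Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging trains a model by letting each client take several gradient steps on its own data before the results are averaged. Zhao \textit{et al.} bounded the distance between the resulting weights and those of centralized training in terms of the earth mover's distance (EMD) between client and population label distributions. In this work, we give a simpler proof of their bound, under the same hypotheses and with the same constants, after correcting one misprinted index. Earlier proofs derive a recurrence for the drift of each client, solve it, and combine it with a second estimate for the average. We instead join the two algorithms by a chain of runs that start centralized and finish federated. Each link of the chain gives one term of the bound, and the triangle inequality adds them up. With one more observation, the same chain gives a sharper bound.
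\end{abstract}

\section{Introduction}

Much of the data used in machine learning is held on devices whose owners do not wish to upload it. McMahan \textit{et al.}~\cite{mcmahan} proposed $FedAvg$ for this situation: each client takes $T$ local steps, and a server averages the weights. When the clients hold different mixtures of classes, the outcome can be far from that of centralized training. The main theoretical result of Zhao \textit{et al.}~\cite[Proposition~3.1]{zhao} bounds this \emph{weight divergence} by the divergence of the previous round, amplified, plus a term proportional to the EMD of each client.

The proofs of such bounds that we know follow the drift of each client from the centralized trajectory. Zhao \textit{et al.}~\cite{zhao} solved a recurrence for the drift and estimated the synchronization step separately. Wang \textit{et al.}~\cite[Theorem~1]{wang} used an induction on the drift to prove a related bound, assuming a common starting point and uniformly bounded gradient dissimilarity. Lucchetti and V\"olp~\cite[Section~5.2]{lucchetti} gave the most compact version that we know, with one recurrence for the clients and another for their average.

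A different line of work treats local training as an operator. Malinovsky \textit{et al.}~\cite[Theorems~2.11 and~2.14]{malinovsky} wrote a round as an average of powers of the local maps. For contractive maps, they bounded its Lipschitz constant and the distance between the federated and centralized fixed points. Their work is the closest to ours in method. We use their formulation, and their distance bound is what our argument gives when the centralized run rests at a fixed point. Exchanging the steps of one process for those of another, one at a time, is also an old idea. It is called Lady Windermere's fan in numerical analysis~\cite{hairer} and the hybrid argument in cryptography~\cite{goldwasser}.

Our contribution is to make this exchange on the averaged model, along the moving centralized trajectory, so that client drift never has to be estimated. We fix the model in Section~\ref{sec:setup}. In Section~\ref{sec:main}, we introduce the hybrid runs, state the bound, and compare our proof with the earlier ones. Finally, in Section~\ref{sec:sharp}, we sharpen the bound and recover the theorem of Wang \textit{et al.} The proofs are in the appendix and rely on no cited result.

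\section{FedAvg with Skewed Labels}
\label{sec:setup}

We work in the model of~\cite{zhao}. There are $C$ classes and $K$ clients. Client $k$ holds $n^{(k)}$ samples, has class probabilities $p^{(k)}_i=p^{(k)}(y=i)$, and receives the weight $q_k=n^{(k)}/\sum_{l}n^{(l)}$. As in~\cite[Appendix~A.3]{zhao}, the population is the mixture of the clients, so $p_i=\sum_k q_kp^{(k)}_i$.

A network with weights $\w$ gives class $i$ the probability $f_i(\x,\w)$, and the gradient for that class is
\[
 g_i(\w)=\nabla_{\w}\E_{\x|y=i}[\log f_i(\x,\w)].
\]
We keep the sign convention of~\cite{zhao}, which plays no role in the proofs. Updates in this model use exact expected gradients. With learning rate $\eta>0$, a step on client $k$ and a centralized step are the maps
\[
 F_k(\w)=\w-\eta\sum_{i=1}^C p^{(k)}_ig_i(\w),
 \qquad
 F(\w)=\w-\eta\sum_{i=1}^C p_ig_i(\w)=\sum_{k=1}^Kq_kF_k(\w).
\]
Write $F_k^j$ for the $j$-fold composition of $F_k$. With synchronization every $T\ge1$ steps, the centralized and federated weights evolve from arbitrary initial values by
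\[
 \w^{(c)}_{t}=F\big(\w^{(c)}_{t-1}\big),
 \qquad
 \w^{(f)}_{mT}=\sum_{k=1}^Kq_kF_k^T\big(\w^{(f)}_{(m-1)T}\big).
\]

\section{Weight Divergence from Hybrid Runs}
\label{sec:main}

\subsection{The bound and its chain}

Fix a round $m\ge1$. Suppose that training stays centralized until $j$ steps before the end of the round, after which the clients take $j$ local steps and are averaged. We call the output the $j$-th \emph{hybrid}:
\begin{equation}
\label{eq:hybrid}
 \h_j=\sum_{k=1}^Kq_kF_k^j\big(\w^{(c)}_{mT-j}\big),\qquad 1\le j\le T.
\end{equation}
Figure~\ref{fig:chain} shows how the hybrids join the two algorithms. The first hybrid is the centralized weight, since one local step followed by averaging is a centralized step. Neighboring hybrids differ in a single step, which both take from the same point of the centralized trajectory. The last hybrid differs from $FedAvg$ only in where it starts.

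\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|cccc|c|}
\hline
Start & Step 1 & Step 2 & Step 3 & Step 4 & Averaged output\\
\hline
$\w^{(c)}_{(m-1)T}$ & $F$ & $F$ & $F$ & $F_k$ & $\h_1=\w^{(c)}_{mT}$\\
$\w^{(c)}_{(m-1)T}$ & $F$ & $F$ & $F_k$ & $F_k$ & $\h_2$\\
$\w^{(c)}_{(m-1)T}$ & $F$ & $F_k$ & $F_k$ & $F_k$ & $\h_3$\\
$\w^{(c)}_{(m-1)T}$ & $F_k$ & $F_k$ & $F_k$ & $F_k$ & $\h_4$\\
$\w^{(f)}_{(m-1)T}$ & $F_k$ & $F_k$ & $F_k$ & $F_k$ & $\w^{(f)}_{mT}$\\
\hline
\end{tabular}
\caption{The chain for $T=4$. Consecutive runs differ in one step or in the starting point.}
\label{fig:chain}
\end{figure}

\begin{proposition}[Zhao \textit{et al.}~\cite{zhao}]
\label{prop:main}
Suppose that $g_i$ is $\lambda_i$-Lipschitz for every class $i$. Put
\[
 a_k=1+\eta\sum_{i=1}^Cp^{(k)}_i\lambda_i,\qquad
 d_k=\sum_{i=1}^C\big|p^{(k)}_i-p_i\big|,\qquad
 g_{max}(\w)=\max_i\|g_i(\w)\|.
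\]
Then, for every $m\ge1$,
\begin{align}
 \big\|\w^{(f)}_{mT}-\w^{(c)}_{mT}\big\|
 &\le\sum_{k=1}^Kq_ka_k^T\,\big\|\w^{(f)}_{(m-1)T}-\w^{(c)}_{(m-1)T}\big\|\notag\\
 &\qquad+\eta\sum_{k=1}^Kq_kd_k\sum_{j=1}^{T-1}a_k^j\,g_{max}\big(\w^{(c)}_{mT-1-j}\big).
\label{eq:main}
\end{align}
\end{proposition}

Appendix~\ref{apd:main} contains the complete proof. Three remarks help in reading the statement.

\begin{remark}
The $T$ links of the chain account for the $T$ terms of~\eqref{eq:main}. The change of starting point gives the inherited divergence. The link from $\h_j$ to $\h_{j+1}$ gives the $j$-th term of the inner sum: one exchanged step causes an error controlled by the EMD $d_k$, and the $j$ steps after it amplify that error by at most $a_k^j$.
\end{remark}

\begin{remark}
In~\cite{zhao}, the last subscript is printed as $mT-1-k$, where $k$ is the label of a client. This is a misprint for $mT-1-j$, the index that the induction in that paper produces. Appendix~\ref{apd:index} shows that the inequality is false with $k$ in this position.
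\end{remark}

\begin{remark}
The inner sum starts at $j=1$ in the statement in~\cite{zhao}, but at $j=0$ in the last display of its proof. We prove the stronger form, starting at $j=1$. In particular, the EMD term vanishes when $T=1$.
\end{remark}

\subsection{Comparison with the drift argument}

Our proof and the earlier ones are elementary, and they start from the same two facts: $F_k$ is $a_k$-Lipschitz, and $F_k$ is close to $F$. To separate method from notation, we write the earlier argument in terms of these maps. Let $\w^{(k)}_t$ be the weights of client $k$ within the round, and let $e_{k,t}=\|\w^{(k)}_t-\w^{(c)}_t\|$. The argument then has four stages.
\begin{enumerate}
\item Split $F_k(\w^{(k)}_t)-F(\w^{(c)}_t)$, in which both the map and the point differ, to obtain
\[
 e_{k,t+1}\le a_ke_{k,t}+\eta d_kg_{max}\big(\w^{(c)}_t\big).
\]
\item Solve this inhomogeneous recurrence by induction.
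\item Prove a second estimate for the average, because averaging the solution directly leaves an unwanted $j=0$ term. This is the estimate for the last step in~\cite{zhao} and the second recurrence in~\cite{lucchetti}.
\item Substitute the solution into the second estimate and collect the sums.
\end{enumerate}
The hybrid proof has no drift variables and no recurrence. The only fact about iteration that it uses is that Lipschitz constants multiply under composition. The third stage is replaced by the identity $\h_1=\w^{(c)}_{mT}$, so the $j=0$ term never arises. Each link is bounded in one line by a term already in its final form, so nothing remains to be substituted.

\section{A Sharper Bound}
\label{sec:sharp}

\subsection{Motivation}

The errors $F_k(\vv)-F(\vv)$ made in an exchanged step average to zero over the clients. Proposition~\ref{prop:main} uses this only at the last step of the round. In a hybrid run, however, every exchange takes place at a point $\vv$ shared by all clients, so the same cancellation is available at each of them.

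\subsection{Cancellation at every exchange}

\begin{proposition}
\label{prop:sharp}
Under the hypotheses of Proposition~\ref{prop:main}, inequality~\eqref{eq:main} holds with $a_k^j-1$ in place of $a_k^j$ in the sum over $j$.
\end{proposition}

The proof, in Appendix~\ref{apd:sharp}, uses only that $F=\sum_kq_kF_k$, that $F_k$ minus the identity is $(a_k-1)$-Lipschitz, and a bound on $\|F_k(\vv)-F(\vv)\|$. It therefore applies to any client losses whose gradients are $\beta$-Lipschitz, with $\beta>0$, and lie within $\delta_k$ of their weighted average. In that case $a_k=1+\eta\beta$ and $\|F_k(\vv)-F(\vv)\|\le\eta\delta_k$. With $\delta=\sum_kq_k\delta_k$, the divergence $T$ steps after a common start is at most
\[
 \eta\delta\sum_{j=1}^{T-1}\big((1+\eta\beta)^j-1\big)
 =\frac{\delta}{\beta}\big((1+\eta\beta)^T-1\big)-\eta\delta T.
\]
This is the bound of Wang \textit{et al.}~\cite[Theorem~1]{wang}. The improved factor is thus already known in their setting, and it appears with client-dependent constants in~\cite{lucchetti}. The latter needs smoothness only on a convex region containing the actual trajectories, whereas we also use it along the hybrid runs. Under the global Lipschitz hypotheses of~\cite{zhao,wang}, this makes no difference.

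\section{Conclusion}

Centralized training and a round of $FedAvg$ are the two ends of a chain of $T$ links, each of which changes one step or the starting point. Adding the lengths of the links proves the weight divergence bound of Zhao \textit{et al.} without a drift recurrence or a separate estimate for synchronization. The same chain gives the bound of Wang \textit{et al.}, so the two results share one short proof.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{apd:main}

\begin{proof}
The map $F_k$ is the identity plus an $(\eta\sum_ip^{(k)}_i\lambda_i)$-Lipschitz map, so $F_k^j$ is $a_k^j$-Lipschitz. Also, for every $\vv$,
\[
 \|F_k(\vv)-F(\vv)\|=\eta\Big\|\sum_i\big(p^{(k)}_i-p_i\big)g_i(\vv)\Big\|\le\eta d_k\,g_{max}(\vv).
\]
Let $\h_j=\sum_kq_kF_k^j(\w^{(c)}_{mT-j})$, as in~\eqref{eq:hybrid}. For $1\le j<T$, put $\vv=\w^{(c)}_{mT-1-j}$, so that $\w^{(c)}_{mT-j}=F(\vv)$. Then
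\begin{equation}
\label{eq:link}
 \|\h_{j+1}-\h_j\|
 =\Big\|\sum_kq_k\big[F_k^j(F_k(\vv))-F_k^j(F(\vv))\big]\Big\|
 \le\eta\sum_kq_kd_ka_k^j\,g_{max}(\vv).
\end{equation}
Both $\w^{(f)}_{mT}$ and $\h_T$ are values of the map $\sum_kq_kF_k^T$, so
\[
 \big\|\w^{(f)}_{mT}-\h_T\big\|\le\sum_kq_ka_k^T\,\big\|\w^{(f)}_{(m-1)T}-\w^{(c)}_{(m-1)T}\big\|.
\]
Since $\sum_kq_kF_k=F$, we have $\h_1=\w^{(c)}_{mT}$. The triangle inequality along $\h_1,\dots,\h_T,\w^{(f)}_{mT}$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{apd:sharp}

\begin{proof}
Let $I$ be the identity map. Since $\sum_kq_k[F_k(\vv)-F(\vv)]=0$, the equality in~\eqref{eq:link} remains true with $F_k^j-I$ in place of $F_k^j$. The map
\[
 F_k^j-I=\sum_{s=0}^{j-1}(F_k-I)\circ F_k^s
\]
has Lipschitz constant at most $\sum_{s=0}^{j-1}(a_k-1)a_k^s=a_k^j-1$. Hence~\eqref{eq:link} holds with $a_k^j-1$ in place of $a_k^j$, and the rest of Appendix~\ref{apd:main} is unchanged.
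\end{proof}

\subsection{The misprinted index}
\label{apd:index}

Take $K=C=2$ and $q_1=q_2=\frac12$, and let client $k$ hold only class $k$. Let the input equal the label, let the weight $w$ be a scalar, and set
\[
 f_1(1,w)=\exp\Big(-2-\frac4\pi\cos\frac{\pi w}{2}\Big)\in(0,1),\qquad f_2(2,w)=\frac12,
\]
with the remaining values determined by $f_1+f_2=1$. Then $g_1(w)=2\sin(\pi w/2)$ and $g_2(w)=0$ are Lipschitz. Choose $\eta=1$, $T=4$, $m=1$ and $w^{(f)}_0=w^{(c)}_0=1$.

The map $F_1$ swaps $1$ and $-1$, and $F_2$ is the identity, so $w^{(f)}_4=1$. Since $F(1)=F(0)=0$, we have $w^{(c)}_t=0$ for all $t\ge1$. The weight divergence is therefore $1$. With the subscript $mT-1-k$, the right side of~\eqref{eq:main} would evaluate $g_{max}$ only at $w^{(c)}_2=w^{(c)}_1=0$, and it would equal $0$. The correction to $mT-1-j$ is therefore needed.

\end{document}
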